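# The Price of Universality in Online Convex Optimization with 1 Gradient per Round

Claude

*Autonomous unpublished manuscript*

## Abstract

Universal algorithms for online convex optimization attain the minimax rates for general convex, exp-concave and strongly convex functions without knowing the function type. Yang et al. (2024) achieve this deterministically, with one gradient and one projection per round. We determine what these resources can achieve on *every* class of Lipschitz convex functions. Let $V$ be the minimax regret of a class over $T$ rounds for a learner who knows the class and observes entire functions. We prove that the best regret a deterministic one-gradient learner can guarantee without knowing the class is
$$\min\{\sqrt T,\ T^{1/3}(1+V)^{2/3}\},$$
up to factors polynomial in the dimension and in $\log T$. A single algorithm attains this bound for all classes, with one projection per round and no knowledge of $V$. The matching lower bound comes from the query complexity of Brouwer fixed points. In particular, the price of universality over all classes with polylogarithmic minimax regret is $T^{1/3}$. We also show that a second first-order query per round removes this polynomial price.

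## 1. Introduction

Online convex optimization (OCO) is a game of $T$ rounds on a convex domain $\mathcal X\subseteq\mathbb R^d$. In round $t$, the learner picks $x_t\in\mathcal X$ and the environment picks a convex function $f_t$. The learner pays $f_t(x_t)$ and receives a gradient at $x_t$. Performance is measured by the regret
$$\mathrm{Reg}_T=\sum_{t=1}^T f_t(x_t)-\min_{u\in\mathcal X}\sum_{t=1}^T f_t(u).$$

The attainable regret depends on the type of the functions. It is $O(\sqrt T)$ for general convex functions, $O(d\log T)$ for exp-concave functions, and $O(\log T)$ for strongly convex functions (Zinkevich, 2003; Hazan et al., 2007). *Universal* algorithms attain these rates without being told the type. Yang et al. (2024) showed that one gradient and one projection per round are enough for this.

However, these three types do not cover all easy problems. Linear functions on a ball have logarithmic minimax regret if their gradients lie in a closed convex set that avoids the origin (Huang et al., 2017). So do bounded convex functions that become exp-concave after a common change of variables. For such classes, the theorem of Yang et al. (2024) gives only $O(\sqrt T)$. This raises the question of how universal a one-gradient algorithm can be: *how close can it come to the minimax regret of every class at once?*

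We answer this question for deterministic algorithms. Let $V$ be the minimax regret of the unknown class, and let $\tilde O$ hide factors polynomial in $d$ and $\log T$.

- **Upper bound.** One algorithm, with one gradient and one projection per round, has regret $\tilde O(\min\{\sqrt T,T^{1/3}(1+V)^{2/3}\})$ on every class. It retains polylogarithmic regret for exp-concave and strongly convex functions.
- **Lower bound.** Neither exponent can be improved, already in dimension $O(\log T)$ and even if a bound on $V$ is known.
- **The source of the price.** If the learner may also query the value and gradient at a second point, regret $\tilde O(1+V)$ is attainable.

**Table 1.** Regret of deterministic algorithms that do not know the class. Curvature parameters are treated as constants.

| Method | Queries per round | Convex | Exp-concave | Arbitrary class |
|---|---|---|---|---|
| Yang et al. (2024, 2027) | 1 | $O(\sqrt T)$ | $O(d\log T)$ | $O(\sqrt T)$ |
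| Theorem 1 | 1 | $\tilde O(\sqrt T)$ | $\tilde O(1)$ | $\tilde O(\min\{\sqrt T,T^{1/3}(1+V)^{2/3}\})$ |
| Theorem 2 (lower bound) | 1 | | | $\tilde\Omega(\min\{\sqrt T,T^{1/3}(1+V)^{2/3}\})$ |
| Theorem 3 | 2 | $\tilde O(\sqrt T)$ | $\tilde O(1)$ | $\tilde O(1+V)$ |

**Organization.** Section 2 gives preliminaries and related work. Section 3 explains the difficulty and our ideas. Section 4 presents the algorithm and the theorems, and Section 5 contains the analysis. Supporting lemmas and the two-query algorithm are in the appendices.

## 2. Preliminaries and Related Works

### 2.1 Preliminaries

**Assumption 1 (bounded domain).** $\mathcal X$ is compact and convex, contains the origin, and has diameter at most $D$.

**Assumption 2 (bounded gradients).** All functions are convex and $G$-Lipschitz on $\mathcal X$. The returned subgradients, written $\nabla f_t(x)$, have norm at most $G$.

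We rescale so that $G=D=1$; regret is then measured in units of $GD$. The horizon $T\ge8$ is known. Norms are Euclidean for vectors and spectral for matrices. The notation $\tilde O(\cdot)$ hides a factor $(d\log T)^c$, where $c$ is an absolute constant.

**Definition 1 (minimax regret).** For a class $\mathcal F$ of functions satisfying Assumption 2,
$$V_T(\mathcal F)=\inf_{\text{learners}}\ \sup_{f_1,\dots,f_T\in\mathcal F}\mathbb E[\mathrm{Reg}_T].$$
Here the learner may depend on $\mathcal F$, may randomize, and observes all of $f_t$ after round $t$.

**Definition 2 (one-query algorithm).** A one-query algorithm is deterministic and observes only $f_t(x_t)$ and $\nabla f_t(x_t)$ in round $t$.

As in Yang et al. (2024), we handle the domain through a surrogate gradient, which refines a reduction of Cutkosky and Orabona (2018).

**Lemma 1 (Cutkosky, 2020).** Let $y,s\in\mathbb R^d$ and $x=\Pi_{\mathcal X}[y]$. Let $n=(y-x)/\|y-x\|$, with $n=0$ if $y=x$. The *surrogate* $\tilde s=s-\min\{\langle s,n\rangle,0\}\,n$ satisfies $\|\tilde s\|\le\|s\|$ and $\langle s,x-u\rangle\le\langle\tilde s,y-u\rangle$ for all $u\in\mathcal X$.

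Our algorithms compute $y_t\in\mathbb R^d$, play $x_t=\Pi_{\mathcal X}[y_t]$, and use the surrogate $g_t$ of $\nabla f_t(x_t)$ at $y_t$. Hence $\|g_t\|\le1$, and for all $u\in\mathcal X$,
$$\rho_t(u):=f_t(x_t)-f_t(u)\ \le\ \langle\nabla f_t(x_t),x_t-u\rangle\ \le\ \langle g_t,y_t-u\rangle=:r_t(u).\tag{1}$$

The lower bound uses the hardness of finding fixed points.

**Lemma 2 (Hirsch et al., 1989; see also Babichenko, 2016).** There are absolute constants $L_0,\varepsilon_0,c_0>0$ such that the following holds for all large $k$. For every deterministic algorithm making at most $2^{c_0k}$ evaluation queries, there is a map $H:[0,1]^k\to[0,1]^k$, $L_0$-Lipschitz in $\ell_\infty$, such that every queried point $w$ satisfies $\|H(w)-w\|_\infty>\varepsilon_0$.

### 2.2 Universal Algorithms

MetaGrad (van Erven and Koolen, 2016) runs one expert per learning rate on a quadratic surrogate loss and combines the experts with tilted weights. Maler (Wang et al., 2019) adds the optimal rate for strongly convex functions. Zhang et al. (2022) combine black-box experts through the second-order bound of Gaillard et al. (2014). Yang et al. (2024) reduce the cost to one projection per round, and Asgari (2026) and Yang et al. (2027) remove the grid of experts.

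Except for the method of Zhang et al. (2022), all of these are one-query algorithms, so our lower bound applies to them. Our algorithm borrows the surrogate loss and tilted weights of MetaGrad, and the Prod update of Cesa-Bianchi et al. (2007).

### 2.3 Fast Rates beyond Curvature

For a known loss, fast rates follow from mixability (Vovk, 1998). Abernethy et al. (2009) relate minimax regret to the curvature of the minimum expected loss as a function of the distribution. Van Erven et al. (2015) connect mixability to the Bernstein condition. Lemma 3 below is a quantitative statement in this tradition. Koolen et al. (2016) show that MetaGrad adapts to a Bernstein condition on *stochastic* data. Our sequences are adversarial, which creates the difficulty described next.

## 3. Technical Challenge and Our Key Ideas

### 3.1 Technical Challenge

Small minimax regret forces a variance inequality on every set of rounds.

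**Lemma 3.** Let $f_1,\dots,f_T\in\mathcal F$ and $V=V_T(\mathcal F)$. Put $B=9+512V$ and $\delta=8V/T$. If $u_I$ minimizes $\sum_{t\in I}f_t$ over $\mathcal X$ for a set $I\subseteq[T]$, then for all $x\in\mathcal X$,
$$\sum_{t\in I}\big(f_t(x)-f_t(u_I)\big)^2\le B\Big(\sum_{t\in I}\big(f_t(x)-f_t(u_I)\big)+\delta|I|\Big).\tag{2}$$

Second-order algorithms have regret about $(\sum_t\rho_t(u)^2)^{1/2}$, so one would like to apply (2) to $\sum_t\rho_t(u)^2$. But (2) concerns a *fixed* point $x$, whereas $x_t$ moves and $f_t$ may depend on it. Each $f_t$ can be linear along the segment from $x_t$ to $u$, where curvature would help the learner, and curved elsewhere.

### 3.2 Key Ideas

**Algorithm design.** Suppose time splits into $L$ blocks. Within each block, the decisions stay within distance $\Delta$ of the first one, and no comparator gains much. Then (2) gives roughly $\sum_t\rho_t(u)^2\lesssim B\Delta T+LB^2$. If the decisions move like a bounded martingale, then $L\approx\Delta^{-2}$, and the best $\Delta$ yields regret $(TB^2)^{1/3}$.

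An adversary need not produce a martingale, so each expert also bets on trends at every scale. If these bets earn little, the expert's path is as regular as a martingale. If they earn a lot, the learner has accumulated negative regret, which pays for replacing the expert by a slower one. Bounding the variation of a path by betting is the trading form of Lépingle's (1976) inequality; see Vovk (2011).

**Lower bound.** We add a small gradient field to a noisy linear loss. Wherever the field is nonzero, a learner who knows the class can move against it, and this substitutes for curvature. A learner who does not know the class would have to find a zero of the field, which Lemma 2 rules out. Fixed points are known to govern other notions of regret (Hazan and Kale, 2007); here they obstruct ordinary static regret.

## 4. Universal Online Convex Optimization for Arbitrary Classes

### 4.1 An Algorithm with One Gradient per Round

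Put $J=\lceil\log_2(4T)\rceil$ and $\Lambda=100dJ$. The algorithm has two building blocks.

A **bettor** of scale $\theta$ follows a real signal $z_t$. Its state starts at $h_1=0$, and $h_{t+1}$ is $h_t+z_t$ clipped to $[-\theta,\theta]$. Its *overflow* is $o_t=h_t+z_t-h_{t+1}$, and its *score* is $\theta\sum_t|o_t|$.

**Lemma 4.** We have $|o_t|\le|z_t|$, and for every $n$,
$$\sum_{t\le n}z_t=h_{n+1}+\sum_{t\le n}o_t,\qquad \sum_{t\le n}h_tz_t=\frac{h_{n+1}^2}2+\theta\sum_{t\le n}|o_t|-\frac12\sum_{t\le n}(z_t^2-o_t^2).$$

A **dilation** of rate $\mu\in(0,1]$, in the style of Shor (1985), starts from $M_1=I$ and sets
$$\zeta_t=\mu M_tg_t,\qquad M_{t+1}=(I+\zeta_t\zeta_t^\top)^{-1}M_t.$$

**Lemma 5.** Over $n\le T$ rounds, $\|M_t\|\le1$, $\|M_{t+1}-M_t\|\le\|\zeta_t\|^2$, and $\sum_t\|\zeta_t\|^2\le dJ$. Moreover, for every $w\in\mathbb R^d$,
$$\sum_{t\le n}\langle g_t,w\rangle\le\max_{t\le n}\Big\|\sum_{s\le t}\zeta_s\Big\|\cdot\Bigg(\frac{\|w\|}\mu+\Lambda\sqrt{\sum_{t\le n}\langle g_t,w\rangle^2}\Bigg).$$

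An **expert** has a learning rate $\eta$ and a resolution $\varepsilon\ge\eta$. It maintains a center $v_t$, a dilation $N_t$ of rate $\eta$, and a dilation $M_t$ of rate $\eta/\varepsilon$. Its signals are
$$c_t=\eta\langle g_t,y_t-v_t\rangle,\qquad n_t=\eta N_t^\top N_tg_t,\qquad m_t=\eta M_tg_t.$$
On $c_t$ and on each coordinate of $n_t$, it runs one bettor for each scale in $\{2^{-2},\dots,2^{-J}\}$. On each coordinate of $m_t$, it uses only those scales that are at most $\varepsilon$.

Summing the states over scales gives $h_t^c\in\mathbb R$ and $h_t^n,h_t^m\in\mathbb R^d$, all with entries in $[-\frac12,\frac12]$. Let $S$ be the total score of the expert's bettors, and let $Q=\sum_tc_t^2$, both counted from the expert's creation.

**Algorithm 1: Expert$(\eta,\varepsilon)$.** Start with $v=0$, $N=M=I$ and $\Delta=\varepsilon$, and open a block. In each round $t$:

1. Report $\beta_t=\eta(1+h_t^c)$ and $p_t=v_t-(N_t^\top N_th_t^n+M_t^\top h_t^m)/(1+h_t^c)$.
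2. Receive $y_t$ and $g_t$. Update all bettors and both dilations, and set $v_{t+1}=v_t-(1-2\Lambda c_t)n_t$.
3. Let $t_0$ be the first round of the current block. Close the block if $\|\sum_{s=t_0}^tm_s\|>\Lambda^3\varepsilon$ (*drift*) or $\|y_t-y_{t_0}\|>\Delta$ (*movement*).
4. If the block closes, reset $M$ to $I$ and open a new block in the next round. Double $\Delta$ after every $\varepsilon^{-2}$ closings by movement.
5. Retire if $S+Q\ge10\Lambda^3$.

For $j=0,\dots,J-1$, let $\eta_j=\Lambda^{-5}2^{-j}$, and let $\varepsilon_j$ be the largest power of two not exceeding $\frac18\max\{2^{-j},\sqrt{2^j/T}\}$. Then $2^{-J}\le\varepsilon_j\le\frac14$ and $\eta_j\le\varepsilon_j$.

**Algorithm 2: Meta-algorithm.** For each $j$, start Expert$(\eta_j,\varepsilon_j)$ with wealth $W=1$. In each round $t$:

1. Set $y_t=\sum W\beta_tp_t\big/\sum W\beta_t$, summing over the active experts.
2. Play $x_t=\Pi_{\mathcal X}[y_t]$, observe $\nabla f_t(x_t)$, and send $y_t$ and $g_t$ to the experts.
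3. Multiply each wealth by $1+a_t$, where $a_t=\beta_t\langle g_t,y_t-p_t\rangle$.
4. Replace each retiring Expert$(\eta,\varepsilon)$ by a fresh Expert$(\eta/2,\varepsilon)$ with wealth $1$.

We call Expert$(\eta_j,\varepsilon_j)$ and its successors *chain $j$*. The next two lemmas show that retirement is paid for and that the decisions move slowly.

**Lemma 6.** Each chain has at most $J$ experts, and $\|v_t\|,\|p_t\|,\|y_t\|\le\Lambda^4/4$. Every expert has $S+Q\le11\Lambda^3$ and at most $12\Lambda/\varepsilon^2$ blocks. Over its lifetime $E$, for all $u\in\mathcal X$,
$$\sum_{t\in E}\big(r_t(u)-\Lambda\eta\,r_t(u)^2\big)\le\begin{cases}\Lambda^3/\eta&\text{always},\\-4\Lambda^3/\eta&\text{if it retires}.\end{cases}\tag{3}$$

**Lemma 7.** The threshold of every expert satisfies $\Delta=\tilde O(\varepsilon)$ throughout its lifetime.

**Theorem 1.** *Under Assumptions 1 and 2, for every class $\mathcal F$ and all $f_1,\dots,f_T\in\mathcal F$, Algorithm 2 satisfies*
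$$\mathrm{Reg}_T=\tilde O\Big(\min\big\{\sqrt T,\ T^{1/3}(1+V_T(\mathcal F))^{2/3}\big\}\Big).$$
*Its regret is also $\tilde O(1+1/\alpha)$ for $\alpha$-exp-concave functions and $\tilde O(1+1/\lambda)$ for $\lambda$-strongly convex functions. Each round uses one gradient, one projection, and $O(d^2\log T+d\log^2T)$ arithmetic operations.*

**Remark 1.** One may take $\mathcal F=\{f_1,\dots,f_T\}$, so the bound adapts to the individual sequence. The hidden polynomial is large, and we have not optimized it. On the three classical types, the bounds of Yang et al. (2024) are sharper.

### 4.2 A Matching Lower Bound

**Theorem 2.** *There are absolute constants $c,C>0$ such that, for every large $T$, some domain of dimension $d\le C\log T$ has the following property. For every $B\in[1,T^{1/4}]$ and every one-query algorithm, there are functions $f_1,\dots,f_T$, with Assumptions 1 and 2 holding, such that*
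$$V_T(\{f_1,\dots,f_T\})\le CB\log^2T\qquad\text{and}\qquad \mathrm{Reg}_T\ge\frac{c\,T^{1/3}B^{2/3}}{\log T}.$$

**Remark 2.** The algorithm may know $B$ and use unlimited computation. At $B=T^{1/4}$ the lower bound is already $\tilde\Omega(\sqrt T)$. Thus both branches of the minimum in Theorem 1 are tight.

### 4.3 Two Queries per Round

**Theorem 3.** *Under Assumptions 1 and 2, there is a deterministic algorithm that queries the value and gradient of $f_t$ at $x_t$ and at one other point, and has regret $\tilde O(1+V_T(\mathcal F))$ on every class $\mathcal F$.*

## 5. Analysis

### 5.1 Proof of Lemma 3

By online-to-batch conversion, some estimator using $T$ i.i.d. functions has expected excess risk at most $V/T$ under every finitely supported distribution on $\mathcal F$. If the infimum defining $V$ is not attained, use any larger value and pass to the limit.

Let $P_0$ be uniform on $I$. Let $Z_t=f_t(x)-f_t(u_I)\in[-1,1]$ have mean $\mu\ge0$ and variance $\sigma^2$ under $P_0$. For $|\tau|\le\frac14$, define
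$$P_\tau(t)=P_0(t)\big(1-\tau(Z_t-\mu)\big),\qquad\phi(\tau)=\min_{w\in\mathcal X}\mathbb E_{P_\tau}f_t(w).$$

The excess risks of any point under $P_{\tau+h}$ and $P_{\tau-h}$ sum to at least
$$D_h(\tau):=2\phi(\tau)-\phi(\tau+h)-\phi(\tau-h).$$
The $\chi^2$-divergence between these two distributions is at most $8h^2\sigma^2$. If $4h\sigma\sqrt T\le1$, Pinsker's inequality bounds the total variation distance between their $T$-fold products by $\frac12$. The estimator's two risks then sum to at least $D_h(\tau)/2$, so $D_h(\tau)\le4V/T$.

Take $\tau_0=1/(4+256V)$, $k=\max\{1,\lceil4\tau_0\sigma\sqrt T\rceil\}$ and $h=\tau_0/k$. Summing second differences gives
$$D_{\tau_0}(0)=\sum_{|i|<k}(k-|i|)D_h(ih)\le\frac{4k^2V}T\le128\tau_0^2\sigma^2V+\delta\le\frac{\tau_0\sigma^2}2+\delta.$$
Evaluating $\phi(\tau_0)$ at $x$ and $\phi(-\tau_0)$ at $u_I$ gives $D_{\tau_0}(0)\ge\tau_0\sigma^2-\mu$. Hence $\sigma^2\le(8+512V)(\mu+\delta)$. Since $\mathbb EZ^2\le\sigma^2+\mu$, inequality (2) follows. ∎

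### 5.2 Proof of Lemma 6

**Boundedness.** An active expert starts each round with $S+Q<10\Lambda^3$. Lemma 5 gives $\sum\|n_t\|^2\le dJ$, and
$$v_t=-\sum_{s<t}n_s+2\Lambda\sum_{s<t}c_sn_s.\tag{4}$$
By Lemma 4 at scale $\frac14$, the first term has norm at most $d/4+4S$. The second has norm at most $2\Lambda\sqrt{QdJ}\le\Lambda^3$. Also $\|p_t-v_t\|\le2\sqrt d$. So $v_t$, $p_t$ and the average $y_t$ have norm at most $\Lambda^4/4$.

Since $\eta\le\Lambda^{-5}$, we obtain $|c_t|\le1/(2\Lambda)$ and $|a_t|\le\frac12$. One round increases $S+Q$ by at most $\eta\Lambda^4$. Hence $S+Q\le11\Lambda^3$, and an expert of rate $\eta_{J-1}$ never retires. Each chain therefore has at most $J$ experts.

**Number of blocks.** No block closes by movement once $\Delta\ge\Lambda^4/2$. So there are at most $\varepsilon^{-2}\log_2(\Lambda^4/\varepsilon)\le(\Lambda-1)/\varepsilon^2$ such closings.

In a block closed by drift, some coordinate of $\sum m_t$ exceeds $\Lambda^3\varepsilon/\sqrt d$ in absolute value. By Lemma 4, its bettor of scale $\varepsilon$ scores at least $\varepsilon^2(\Lambda^3/\sqrt d-2)\ge\varepsilon^2\Lambda^2$ during that block. The number $L$ of blocks thus satisfies
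$$\varepsilon^2L\le\Lambda+S/\Lambda^2\le12\Lambda.$$
By Lemma 5, the quadratic variation $A=\sum_t(c_t^2+\|n_t\|^2+\|m_t\|^2)$ satisfies
$$A\le Q+dJ\,(1+\Lambda+S/\Lambda^2).\tag{5}$$

**Meta-regret.** The choice of $y_t$ makes $\sum Wa_t=0$, so the wealth update preserves total wealth. At most $J^2$ units ever enter. Since $\ln(1+a)\ge a-a^2$ for $|a|\le\frac12$, every expert has $\sum_t(a_t-a_t^2)\le2\ln J$.

By construction,
$$a_t=c_t+h_t^cc_t+\langle h_t^n,n_t\rangle+\langle h_t^m,m_t\rangle.\tag{6}$$
Lemma 4 gives $\sum a_t\ge\sum c_t+S-JA/2$, and Cauchy–Schwarz gives $\sum a_t^2\le7dA$. Therefore
$$\sum_tc_t\le2\ln J-S+\frac\Lambda{10}A.\tag{7}$$

**Expert-regret.** Fix $u\in\mathcal X$ and put
$$\xi_t=\eta\langle g_t,v_t-u\rangle,\quad\gamma_t=1-2\Lambda c_t\in[0,2],\quad\zeta_t=\eta N_tg_t,\quad w_t=N_t^{-\top}(v_t-u).$$
Then $\langle\zeta_t,w_t\rangle=\xi_t$ and $w_{t+1}=(I+\zeta_t\zeta_t^\top)(w_t-\gamma_t\zeta_t)$. As $\|\zeta_t\|\le1$,
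$$\begin{aligned}\|w_{t+1}\|^2&\le\|w_t-\gamma_t\zeta_t\|^2+3(\xi_t-\gamma_t\|\zeta_t\|^2)^2\\&\le\|w_t\|^2-2\gamma_t\xi_t+6\xi_t^2+28\|\zeta_t\|^2.\end{aligned}$$
Summing gives $\sum(\gamma_t\xi_t-\Lambda\xi_t^2)\le\frac12+14dJ\le\Lambda$. Since $\eta r_t(u)=c_t+\xi_t$,
$$\begin{aligned}\sum_t\big(\eta r_t(u)-\Lambda\eta^2r_t(u)^2\big)&=\sum_tc_t-\Lambda Q+\sum_t(\gamma_t\xi_t-\Lambda\xi_t^2)\\&\overset{(5),(7)}\le\Lambda^3-\frac{S+Q}2.\end{aligned}$$
This proves both cases of (3). ∎

### 5.3 Proof of Lemma 7

Call a sequence *tame* if its terms have norm $\tilde O(1)$ and, for every $\gamma\in(0,1]$, it is uniformly within $\gamma$ of a sequence of total variation $\tilde O(1/\gamma)$.

We use the following closure property. Take $\tilde O(1)$ tame scalar sequences, and a map that is $\tilde O(1)$-bounded and $\tilde O(1)$-Lipschitz on a box containing their values. The image sequence is tame: approximate each input within $\gamma/\tilde O(1)$, clip the approximations to the box, and apply the map. We nest this step only a bounded number of times, so all hidden exponents are absolute.

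**Bettor states.** Let $h^\theta$ be the state of a bettor of scale $\theta$.

- If $\gamma\ge\theta$, approximate $h^\theta$ by zero.
- If $\gamma<2^{-J}$, use $h^\theta$ itself, whose variation is at most $T\le1/\gamma$.
- Otherwise, the same signal has a bettor of scale $\theta'\in(\gamma/2,\gamma]$. The sequence $h^\theta-h^{\theta'}$ is within $\gamma$ of $h^\theta$. By Lemma 4 it is a difference of cumulative overflows, so its variation is at most $4S/\gamma$.

Hence all states are tame.

**Reported points.** By Lemma 4 at scale $\frac14$, the partial sums of $c_t$ and $n_t$ are tame. The second term of (4) has variation at most $2\Lambda\sqrt{QdJ}$, so $v_t$ is tame. The matrices $N_t$ have variation at most $dJ$, so they are tame too.

The matrices $M_t$ have variation at most $(dJ+2)L=\tilde O(\varepsilon^{-2})$, while $\|h_t^m\|\le2\varepsilon\sqrt d$. If $\gamma\ge2\varepsilon\sqrt d$, approximate $M_t^\top h_t^m$ by zero. Otherwise, replace $h_t^m$ by its $\gamma$-approximation, which has norm at most $4\varepsilon\sqrt d$. The resulting product has variation $\tilde O(1/\gamma+1/\varepsilon)=\tilde O(1/\gamma)$. So $M_t^\top h_t^m$ is tame, and hence so is $p_t$.

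**Weights.** By (5), $A=\tilde O(1)$. By Lemma 4, each bettor's cumulative payoff is half its squared state plus a sequence of variation $\tilde O(1)$. Equation (6) then shows that the partial sums of $a_t$ are tame. They differ from $\ln W$ by a monotone sequence of variation at most $\sum a_t^2=\tilde O(1)$. Hence $\ln(W\beta_t)$ is tame.

**Decisions.** Between retirements, $y_t$ is a softmax average of the points $p_t$ with scores $\ln(W\beta_t)$, so it is tame. The at most $J^2$ retirements add $\tilde O(1)$ variation. Thus the whole sequence $y_t$ is tame.

Suppose an expert doubles its threshold from the value $\Delta$. Then $y_t$ moved by more than $\Delta$ on each of $\varepsilon^{-2}$ disjoint intervals. For $\gamma=\min\{\Delta,1\}/3$, its approximation moves by at least $\gamma$ on each of them. So $\gamma\varepsilon^{-2}=\tilde O(1/\gamma)$, that is, $\gamma=\tilde O(\varepsilon)$. Since $\Delta\le\Lambda^4/2$, we get $\Delta=\tilde O(\varepsilon)$. ∎

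### 5.4 Proof of Theorem 1

The cost per round follows because there are $J$ active experts, each with $O(dJ)$ bettors and two rank-one matrix updates.

#### 5.4.1 Analysis for the Classical Types

The function $z-\Lambda\eta z^2$ is increasing for $z\le\Lambda^4/2$, and $r_t(u)\le\Lambda^4/2$. By (1), inequality (3) therefore also holds with $r_t(u)$ replaced by $z_t=\rho_t(u)$ or by $z_t=\langle\nabla f_t(x_t),x_t-u\rangle$.

Sum (3) over chain $j$. If the chain has more than one expert, the bound for the last one is cancelled by that of its predecessor. Thus
$$\sum_{t=1}^T(z_t-\Lambda\eta_jz_t^2)\le\Lambda^3/\eta_j.\tag{8}$$
Since $|z_t|\le1$, choosing $2^j\approx\sqrt T$ gives regret $\tilde O(\sqrt T)$.

For the second choice of $z_t$, we have $\rho_t(u)\le z_t-\kappa z_t^2$. Here $\kappa=\frac14\min\{\frac14,\alpha\}$ in the exp-concave case (Hazan et al., 2007, Lemma 3), and $\kappa=\lambda/2$ in the strongly convex case. Taking the largest $\eta_j\le\kappa/\Lambda$ in (8) gives regret $\tilde O(1+1/\kappa)$. If no such rate exists, then $1/\kappa>T$ and the bound is trivial.

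#### 5.4.2 Analysis for an Arbitrary Class

Let $B$ and $\delta$ be as in Lemma 3, so that $\delta T\le B$. We may assume $B\le T$. Choose $j$ with $(TB^2)^{1/3}\le2^j<2(TB^2)^{1/3}$. Every expert in chain $j$ then has
$$\varepsilon=\Theta\big((B/T)^{1/3}\big),\qquad\eta B\le\varepsilon,\qquad3\Lambda\eta B\le1.\tag{9}$$

Fix such an expert, with lifetime $E$, $L$ blocks and final threshold $\Delta$. Fix $u\in\mathcal X$ and put $R=\sum_{t\in E}\rho_t(u)$. We claim that
$$\sum_{t\in E}\rho_t(u)^2\le-3BR+\tilde O\Big(B\Big[(\varepsilon+\delta)T+\frac1{\eta\varepsilon}+\frac B{\varepsilon^2}\Big]\Big).\tag{10}$$
If $\Delta>1$, then $1/\varepsilon=\tilde O(1)$ by Lemma 7, and (10) follows from $|\rho_t(u)|\le1$. So assume $\Delta\le1$.

**Variance within a block.** Let $I$ be a block with its last round removed, and let $t_0$ be its first round. For $t\in I$, we have $\|x_t-x_{t_0}\|\le\|y_t-y_{t_0}\|\le\Delta$.

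Write $R_I(w)=\sum_{t\in I}\rho_t(w)$ and $R_I^*=R_I(u_I)$. Note that $R_I^*\ge R_I(x_{t_0})\ge-\Delta|I|$. For $w\in\mathcal X$, decompose
$$\rho_t(w)=[f_t(x_t)-f_t(x_{t_0})]+[f_t(x_{t_0})-f_t(u_I)]+[f_t(u_I)-f_t(w)].$$
The first bracket is at most $\Delta$ in absolute value. Applying (2) to the other two gives
$$\sum_{t\in I}\rho_t(w)^2\le3B\big(2R_I^*-R_I(w)+2(\Delta+\delta)|I|\big).\tag{11}$$

**Regret within a block.** Put $b_t=\langle g_t,y_{t_0}-u_I\rangle$. By (1), $\rho_t(u_I)-\Delta\le b_t\le\Lambda^4/2$. The block did not close during $I$. Hence Lemma 5 and the AM–GM inequality give, for $\nu=1/(\Lambda^4B)$,
$$\sum_{t\in I}b_t\le\frac{\Lambda^7\varepsilon}\eta+\Lambda^4\sqrt{\sum_{t\in I}b_t^2}\le\nu\sum_{t\in I}b_t^2+\tilde O\Big(\frac\varepsilon\eta+B\Big).$$
The function $z-\nu z^2$ is increasing for $z\le\Lambda^4/2$, so we may replace $b_t$ by $\rho_t(u_I)-\Delta$. Using (11) with $w=u_I$,
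$$R_I^*\le2\Delta|I|+6\nu B\big(R_I^*+2(\Delta+\delta)|I|\big)+\tilde O(\varepsilon/\eta+B).$$
The factor multiplying $6\nu B$ is nonnegative, and $6\nu B\le\frac12$. Therefore
$$R_I^*\le6(\Delta+\delta)|I|+\tilde O(\varepsilon/\eta+B).$$

Substitute this into (11) with $w=u$ and sum over blocks. Restoring the removed rounds costs at most $(1+3B)L$. Since $L=\tilde O(\varepsilon^{-2})$ and $\Delta=\tilde O(\varepsilon)$, we obtain (10).

**Summing over the chain.** Insert (10) into (3), with $\rho_t$ in place of $r_t$. By (9), $(1+3\Lambda\eta B)R$ is at most the right-hand side of (3) plus
$$\mathcal E=\tilde O(\varepsilon^2T+B/\varepsilon)=\tilde O\big((TB^2)^{1/3}\big).$$
The factor $1+3\Lambda\eta B$ lies in $[1,2]$. Thus $R\le\Lambda^3/\eta+\mathcal E$ always, and $R\le-2\Lambda^3/\eta+\mathcal E$ if the expert retires.

The negative term of a retiring expert cancels the positive term $\Lambda^3/(\eta/2)$ of its successor. Summing over the chain,
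$$\mathrm{Reg}_T\le\Lambda^3/\eta_j+J\mathcal E=\tilde O\big((TB^2)^{1/3}\big).\qquad∎$$

### 5.5 Proof of Theorem 2

Notation in this proof is local. We construct an instance with $G,D=O(1)$; rescaling changes only constants.

Let $k=\Theta(\log T)$ be even, with a large enough implicit constant. The domain consists of the points $x=(a,s,w)\in\mathbb R^2\times\mathbb R\times\mathbb R^k$ with $\|a\|,|s|,\|w\|\le1$. Choose a large constant $C_1$, then a small constant $c_1$, and set
$$\sigma=\frac{c_1B^{2/3}}{kT^{1/6}},\qquad\kappa=\frac{\sigma^2}B,\qquad\omega=12800\kappa,\qquad\varepsilon=C_1\sqrt k\,\kappa,\qquad s_0=\frac1{C_1k}.$$
For large $T$ we have $\omega\le\sigma\le s_0$ and $\sigma\sqrt T\ge B$.

#### 5.5.1 The Interaction

Given a map $H:[0,\varepsilon]^k\to[0,\varepsilon]^k$, define the field $\Phi(w)=w-H(\bar w)$, where $\bar w$ is $w$ clipped to the cube. When the algorithm plays $x_t=(a_t,s_t,w_t)$, we answer with the value and gradient of one of three functions.

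1. If $|s_t|>s_0$, use $f_t(x)=\operatorname{sign}(s_t)\,s/\sqrt T$.
2. Otherwise, if $\|w_t\|>\frac1{10}$, use $f_t(x)=\kappa(\|a\|^2+200\|w\|^2)$.
3. Otherwise, use $\ell_t(x)=\sigma\langle\xi_t,a\rangle+\omega\langle e_t,w\rangle$, where $e_t=\Phi(w_t)/\|\Phi(w_t)\|$.

In case 3, following Abernethy et al. (2008), $\xi_t\in\mathbb R^2$ is a unit vector orthogonal to the sum of the earlier $\xi$'s and satisfying $\langle\xi_t,a_t\rangle\ge0$.

This interaction is a deterministic procedure with at most $T$ queries to $H$; stop it if it finds an approximate fixed point. By Lemma 2, rescaled, we can fix an $L_0$-Lipschitz $H$ on which it never finds one. Coordinatewise, $w$ is at least as far from $H(\bar w)$ as $\bar w$ is. So $\|\Phi(w_t)\|\ge\varepsilon_0\varepsilon$ in every round of type 3.

#### 5.5.2 The Functions and the Regret

After the interaction, let $u=(a^*,s^*,0)$. Here $a^*$ is the unit vector opposite to $\sum\xi_t$, or zero if there are no rounds of type 3. The sign $s^*\in\{\pm1\}$ is chosen so that the total loss of $u$ in rounds of type 1 is nonpositive. Put $\tau(x)=1-s^*s\in[0,2]$, and put $b_t=w_t/\tau(x_t)$ for rounds of type 3.

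There is an orthogonal projection $P$ on $\mathbb R^k$ such that, for all rounds $t,t'$ of type 3,
$$\|P(b_t-b_{t'})\|\ge\tfrac12\|b_t-b_{t'}\|,\qquad\|(I-P)e_t\|\ge\tfrac12.\tag{12}$$
Indeed, a uniformly random projection of rank $k/2$ violates each condition with probability $e^{-\Omega(k)}$ (Dasgupta and Gupta, 2003), and there are $O(T^2)$ conditions.

For rounds of type 3, define
$$\chi_t(x)=\kappa\|a-a^*\|^2+80\kappa\|w\|^2+\|P(w-\tau(x)b_t)\|-10\kappa\,\tau(x),$$
$$\psi_t=\max\{\chi_t,0\},\qquad f_t=\ell_t+\psi_t+\psi_t^2.$$
These functions are convex and $O(1)$-Lipschitz, and $\psi_t\le2$. We have $\chi_t(x_t)\le4.8\kappa-10\kappa(1-s_0)<0$. So $f_t=\ell_t$ near $x_t$, and the algorithm has exactly the same interaction with $f_1,\dots,f_T$. Also $\chi_t(u)=0$, so $f_t(u)=\ell_t(u)$.

Let $T_i$ be the number of rounds of type $i$. Since $\langle e_t,w_t\rangle\ge-\sqrt k\,\varepsilon$, comparison with $u$ gives
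$$\mathrm{Reg}_T\ge\frac{s_0T_1}{\sqrt T}+\kappa T_2+\sigma\sqrt{T_3}-\omega\sqrt k\,\varepsilon T.$$
Some $T_i$ is at least $T/3$, so the first three terms sum to at least $\sigma\sqrt T/3$. The subtracted term equals $12800C_1c_1^3\sigma\sqrt T/k^2$, which is at most $\sigma\sqrt T/6$. Hence $\mathrm{Reg}_T\ge\sigma\sqrt T/6$, as required.

#### 5.5.3 The Class Has Small Minimax Regret

Call a round $t$ of type 3 *flat* at $x$ if $\chi_t(x)<0$. This implies $\|w\|<\frac12$ and $\|P(w-\tau(x)b_t)\|<10\kappa\tau(x)$.

**Rounds that are flat at the same point have close directions.** For two such rounds, $\|P(b_t-b_{t'})\|<20\kappa$. By (12),
$$\|w_t-w_{t'}\|\le80\kappa+4s_0\|w_t\|.$$
The field $\Phi$ is $(1+L_0\sqrt k)$-Lipschitz, and $\|w_t\|\le(1+\sqrt k/\varepsilon_0)\|\Phi(w_t)\|$. For $C_1$ large enough,
$$\|e_t-e_{t'}\|\le2(1+L_0\sqrt k)\Big(\frac{80\kappa}{\varepsilon_0\varepsilon}+4s_0\Big(1+\frac{\sqrt k}{\varepsilon_0}\Big)\Big)\le\frac18.\tag{13}$$

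**Improved midpoints.** We claim that for all $x,x'\in\mathcal X$, some point $v=v(x,x')\in\mathcal X$ satisfies, simultaneously for all $t$,
$$f_t(v)\le\frac{f_t(x)+f_t(x')}2-\frac{(f_t(x)-f_t(x'))^2}{500B}+\frac1T.\tag{14}$$

Let $m=(x+x')/2$ and $r^2=\|a-a'\|^2+\|w-w'\|^2\le8$. If no round is flat at $m$, take $v=m$. Otherwise, choose a flat round $t_0$ and obtain $v$ by subtracting $10^{-5}r^2(I-P)e_{t_0}$ from the $w$-component of $m$. The result is feasible, because that component has norm below $\frac12$. Write $\bar f_t=(f_t(x)+f_t(x'))/2$.

*Type 1.* Here $f_t(v)=\bar f_t$ and $(f_t(x)-f_t(x'))^2\le4/T$, so (14) holds.

*Type 2.* Here $f_t(m)\le\bar f_t-\kappa r^2/4$, and the shift adds at most $0.004\kappa r^2$. Also $(f_t(x)-f_t(x'))^2\le\sigma^2r^2=B\kappa r^2$, so (14) holds.

*Type 3.* Let $d_t=\psi_t(x)-\psi_t(x')$. Since $\psi_t$ is convex and nonnegative, the term $\psi_t^2$ gives $f_t(m)\le\bar f_t-d_t^2/4$. The shift lies in the kernel of $P$, so it changes $\chi_t$ by at most $160\cdot10^{-5}\kappa r^2$. It therefore changes $\psi_t+\psi_t^2$ by at most $0.008\kappa r^2$. There are two cases.

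- If $t$ is flat at $m$, then (12) and (13) give $\langle e_t,(I-P)e_{t_0}\rangle\ge\frac18$. The shift decreases $\ell_t$ by at least $0.016\kappa r^2$.
- If $t$ is not flat at $m$, then $\psi_t(m)=\chi_t(m)$. The quadratic part of $\chi_t$ improves the bound on $f_t(m)$ by a further $\kappa r^2/4$. The shift increases $\ell_t$ by at most $0.128\kappa r^2$.

In both cases $f_t(v)\le\bar f_t-\kappa r^2/125-d_t^2/4$. Since $(f_t(x)-f_t(x'))^2\le4B\kappa r^2+50d_t^2$, inequality (14) follows.

**A learner for the known class.** Run exponential weights with rate $\eta=1/(250B)$ on a $1/T$-net $\mathcal N$ of $\mathcal X$. When the weights are $\pi$, play $\sum_{x,x'\in\mathcal N}\pi(x)\pi(x')\,v(x,x')$. By convexity and (14), the loss on any function $f$ in the class is at most
$$\mathbb E_\pi f-\eta\operatorname{Var}_\pi f+\frac1T\le-\frac1\eta\ln\mathbb E_\pi e^{-\eta f}+\frac1T.$$
The last step uses $e^z\le1+z+z^2$ for $|z|\le1$. The logarithms telescope, and we obtain
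$$V_T(\{f_1,\dots,f_T\})\le250B\ln|\mathcal N|+O(1)=O(B\log^2T).\qquad∎$$

## 6. Conclusion and Future Work

We determined how universal a deterministic algorithm with one gradient per round can be. On classes with minimax regret $V$, the optimal guarantee is $\min\{\sqrt T,T^{1/3}(1+V)^{2/3}\}$ up to factors polynomial in $d$ and $\log T$, and one projection per round suffices to attain it.

The lower bound does not cover randomized learners facing a fixed sequence, or learners who know the class. It also uses dimension $\Theta(\log T)$, so the exact exponent in each fixed dimension is not settled here. Another question is whether Theorem 1 can be combined with the exact classical rates of Yang et al. (2024), without the additional polynomial factor.

## Appendix A. Supporting Lemmas

### A.1 Proof of Lemma 4

The first identity telescopes, and $|o_t|\le|z_t|$ because $|h_t|\le\theta$. If $o_t\ne0$, then $h_{t+1}=\theta\operatorname{sign}(o_t)$. In all cases, therefore,
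$$(h_t+z_t)^2=h_{t+1}^2+2\theta|o_t|+o_t^2.$$
Expanding and summing gives the second identity. ∎

### A.2 Proof of Lemma 5

The first two bounds follow from $\|(I+\zeta\zeta^\top)^{-1}\|\le1$ and $\|(I+\zeta\zeta^\top)^{-1}-I\|\le\|\zeta\|^2$. In particular, $\|\zeta_t\|\le1$.

Put $w_t=M_t^{-\top}w$. Then $\langle\zeta_t,w_t\rangle=\mu\langle g_t,w\rangle$ and $w_{t+1}=w_t+\zeta_t\langle\zeta_t,w_t\rangle$. Writing $U=\sum_t\langle g_t,w\rangle^2$, we obtain
$$\|w_{n+1}\|^2\le\|w\|^2+3\mu^2U.$$
Hence $\|M_{n+1}^{-1}\|^2\le1+3T$, and
$$\sum_t\|\zeta_t\|^2\le2\sum_t\ln(1+\|\zeta_t\|^2)=2\ln\det M_{n+1}^{-1}\le d\ln(1+3T)\le dJ.$$

Let $Z_t=\sum_{s\le t}\zeta_s$. Summation by parts and Cauchy–Schwarz give
$$\begin{aligned}\mu\sum_t\langle g_t,w\rangle&=\langle Z_n,w_{n+1}\rangle-\sum_t\langle Z_t,w_{t+1}-w_t\rangle\\&\le\max_t\|Z_t\|\,\Big(\|w\|+(\sqrt3+\sqrt{dJ})\,\mu\sqrt U\Big).\end{aligned}$$
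Since $\sqrt3+\sqrt{dJ}\le\Lambda$, the last claim follows. ∎

## Appendix B. Proof of Theorem 3

The second query is made at an *anchor* that changes only $\tilde O(1)$ times, so that (2) applies to it directly. Put $K=\lceil2d(d+1)\ln(4T)\rceil+1$.

### B.1 Learning Relative to a Fixed Anchor

Fix $a\in\mathcal X$. The learner keeps $y_t$ in the unit ball and plays $x_t=\Pi_{\mathcal X}[y_t]$. It forms the affine function
$$\ell_t(y)=f_t(x_t)-f_t(a)+\langle g_t,y-y_t\rangle.$$
On the ball, $|\ell_t|\le3$. By (1), $\ell_t(u)\le f_t(u)-f_t(a)$ for $u\in\mathcal X$.

For $0\le i\le\lceil\log_2(6KT)\rceil$, let $\eta_i=2^{-i}/6$. Expert $i$ runs online Newton step over the ball on $q_t^i=\ell_t+\eta_i\ell_t^2$, producing points $y_t^i$. These functions are $(\eta_i/2)$-exp-concave and $2$-Lipschitz, so the expert's regret is $O(d\log T/\eta_i)$ (Hazan et al., 2007).

Following Chen et al. (2021), set $y_t=\sum_iw_{t,i}y_t^i$, where $w_t$ is computed by mirror descent on the simplex. The regularizer is $\sum_i(3/\eta_i)w_i\ln w_i$, the initial weights are $w_{1,i}\propto\eta_i^2$, and the losses are $c_{t,i}=q_t^i(y_t^i)$. Since $|\eta_ic_{t,i}/3|\le1$, the standard mirror descent bound gives
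$$\sum_t\big(\langle w_t,c_t\rangle-c_{t,i}\big)\le\frac3{\eta_i}\ln\frac1{w_{1,i}}+\sum_l\frac{3w_{1,l}}{\eta_l}+\sum_{t,l}\frac{\eta_l}3w_{t,l}c_{t,l}^2.$$
The first two terms are $\tilde O(1/\eta_i)$. The last is cancelled by the quadratic part of $\langle w_t,c_t\rangle$, because $|c_{t,l}|\le\frac32|\ell_t(y_t^l)|$. Hence $\sum_t\ell_t(y_t)\le\sum_tq_t^i(u)+\tilde O(1/\eta_i)$.

The function $z+\eta_iz^2$ is increasing for $z\ge-3$. So on any run $I$ of this learner,
$$\sum_{t\in I}\rho_t(u)\le\eta_i\sum_{t\in I}\big(f_t(u)-f_t(a)\big)^2+\tilde O(1/\eta_i).\tag{15}$$

### B.2 Choosing the Anchors

Run phases with thresholds $M=1,2,4,\dots$. Each phase has $K$ epochs and starts the central-cut ellipsoid method from the ball of radius $2$. For $d=1$, use bisection.

In an epoch $I$, let $b$ be the center of the current ellipsoid. Restart the learner of Section B.1 with anchor $a=\Pi_{\mathcal X}[b]$. End the epoch once
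$$\Gamma=\sum_{t\in I}\big(f_t(a)-f_t(x_t)\big)\ge M.$$
Then let $\tilde s$ be the surrogate of $\sum_{t\in I}\nabla f_t(a)$ at $b$, and cut the ellipsoid with $\{y:\langle\tilde s,y-b\rangle\le0\}$. If $\tilde s=0$, leave it unchanged.

**Every epoch has small regret.** Let $B,\delta$ be as in Lemma 3; we may assume $B\le T$. Put $R_I^*=\sum_{t\in I}\rho_t(u_I)$. Since $\Gamma\le2M$, inequalities (2) and (15) give
$$R_I^*\le\eta_iB\,(2M+R_I^*+\delta|I|)+\tilde O(1/\eta_i).$$
Taking the largest $\eta_i\le1/(32KB)$ yields
$$R_I^*\le\frac M{8K}+\delta|I|+\tilde O(B).\tag{16}$$

**Every complete phase has a profitable epoch.** Fix $u\in\mathcal X$. By convexity and Lemma 1, a complete epoch satisfies
$$\sum_{t\in I}\rho_t(u)\le-M+\langle\tilde s,b-u\rangle.$$
If $\tilde s=0$ in some epoch of the phase, its regret is at most $-M$. Otherwise, each cut multiplies the ellipsoid's volume by at most $e^{-1/(2(d+1))}$. After $K$ cuts, this volume is smaller than that of a ball of radius $1/(2T)$. So some cut removed a point within $1/(2T)$ of $u$. Since $\|\tilde s\|\le T$, the regret in that epoch is at most $-M+\frac12\le-M/2$.

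**Summing over phases.** Set aside the last two terms of (16). A complete phase then contributes at most $-M/2+M/8=-3M/8$. The final, incomplete phase contributes at most one eighth of its threshold. If there is a preceding phase, its negative contribution covers this amount; otherwise the amount is $\frac18$.

Completing an epoch takes at least $M$ rounds, so there are $O(K\log T)$ epochs in total. The terms set aside therefore sum to $\delta T+\tilde O(B)$, and $\mathrm{Reg}_T=\tilde O(1+V_T(\mathcal F))$. ∎
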